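\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pstep}{\xrightarrow{\mathrm{p}}}
\newcommand{\cstep}{\xrightarrow{\mathrm{c}}}

\begin{document}

\title{A Direct Proof that Doubled Leaf--Spine Links Admit Polarization-free Logical Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a GPU cluster whose Pods are joined by optical circuit switches (OCSes), a poor choice of circuits can overload individual leaf-to-spine links, an effect known as routing polarization. Han et al.\ proved that this can be avoided in polynomial time when each leaf has two links to every spine of its Pod, for any symmetric integer demand within the port budget of the leaves. Their theorem is a form of Petersen's 2-factor theorem. Both their proof and the textbook proof have two stages: orient the demands, then decompose a bipartite graph.

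We give a self-contained proof with one stage. Label the two ports from a leaf to spine $h$ by $+h$ and $-h$, and let circuits join only opposite labels. Any further demand then fits after an exchange along at most one path. The exchange is Behr's signed Kempe swap, and our observation is that it is never blocked in this setting. The proof uses no Euler tour, preliminary orientation, matching theorem or network flow.
\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptical} circuit switches now serve as the core layer of some GPU clusters. A circuit joins one spine switch to one other, so the choice of circuits determines which spines a leaf can use to reach a remote Pod. When too much of its demand is steered to one spine, the links to that spine are overloaded. Han et al.~\cite{han} call this \textbf{routing polarization}. Their main theorem \cite[Theorem~3.1]{han} says that it can always be avoided when $\tau=2$, where $\tau$ counts the links between a leaf and a spine of the same Pod.

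In graph terms, one must split a multigraph of maximum degree at most $2H$ into $H$ subgraphs of maximum degree at most $2$. This is the bounded-degree form of Petersen's theorem~\cite{petersen}. The simplest proofs known to us first \textbf{orient} the edges so that the problem becomes bipartite, and then solve the \textbf{bipartite problem}~\cite{diestel,rechain}. In~\cite{han}, each stage is an imported matrix decomposition theorem.

In this paper we show that the first stage can be dropped. Once the ports carry signs, K\H{o}nig's alternating-path argument for bipartite graphs~\cite{konig} works directly on the undirected demand, odd cycles included. The signed labels and the exchange are taken from signed edge coloring~\cite{behr}. The theorem is not new, and our contributions concern its proof:

\begin{itemize}
\item We prove the theorem for $\tau=2$, including polynomial running time, by repeating one short lemma. Lemma~\ref{lem:exchange} and Theorem~\ref{thm:main} are the whole argument, and they rely on no cited result.
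\item We show that the same lemma carries out both decomposition steps of the algorithm in~\cite{han} for $\tau=2$. This recovers the theorem in its original wording, which refers to that algorithm (Corollary~\ref{cor:hd}).
\end{itemize}

\section{Background and Motivation}

\subsection{The Model}

The cluster has $\eta$ leaves, partitioned into Pods. Every Pod has $H$ spines, numbered $1,\dots,H$, and the OCS layer joins equally numbered spines of different Pods. We take $\tau=2$ unless stated otherwise, so a leaf has $K_{\text{leaf}}=2H$ spine-facing ports.

\noindent\textbf{Input:} A \emph{requirement matrix} is a symmetric matrix $L=[L_{ab}]$ of nonnegative integers, indexed by leaves, such that $L_{ab}=0$ whenever $a$ and $b$ share a Pod, and
\[
d_a:=\sum_b L_{ab}\le 2H\quad\text{for every leaf }a.
\]

\noindent\textbf{Constraints:} Following~\cite{han}, we seek nonnegative integers $L_{abh}$, counting the paths between $a$ and $b$ that use spine number $h$. All demand must be served:
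\begin{equation}\label{eq:demand}
\sum_h L_{abh}=L_{ab}.
\end{equation}
There must be no routing polarization:
\begin{equation}\label{eq:load}
\sum_b L_{abh}\le\tau,\qquad \sum_a L_{abh}\le\tau.
\end{equation}
The resulting \emph{logical topology} is
\begin{equation}\label{eq:topology}
C_{ijh}=\sum_{a\in\text{Pod }i}\ \sum_{b\in\text{Pod }j}L_{abh},
\end{equation}
and its links must be bidirectional:
\begin{equation}\label{eq:sym}
\sum_{a\in\text{Pod }i}\ \sum_{b\in\text{Pod }j}L_{abh}
=\sum_{a\in\text{Pod }i}\ \sum_{b\in\text{Pod }j}L_{bah}.
\end{equation}

\subsection{Concepts Used in the Proof}

\begin{itemize}
\item \textbf{\emph{Request.}} We read $L$ as a list of requests, with $L_{ab}$ of them for each unordered pair $\{a,b\}$. Leaf $a$ takes part in $d_a$ requests.

\item \textbf{\emph{Port.}} The ports of leaf $a$ are the pairs $(a,s)$ with \emph{label} $s\in\{\pm1,\dots,\pm H\}$. Port $(a,s)$ leads to spine $|s|$.

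\item \textbf{\emph{Wiring.}} A wiring of a list of requests gives each request $\{a,b\}$ a \emph{circuit} joining two ports $(a,s)$ and $(b,-s)$ with opposite labels, so that no port is used twice. A port is \emph{free} if no circuit uses it.
\end{itemize}

\subsection{The Port Exchange Lemma}

\begin{lemma}\label{lem:exchange}
\emph{(Port Exchange Lemma)} Suppose a wiring leaves $(a,s)$ and $(b,t)$ free, where $a\ne b$. Then the same requests have a wiring that leaves $(a,s)$ and $(b,-s)$ free.
\end{lemma}

\begin{IEEEproof}
Assume $t\neq-s$, since otherwise there is nothing to do. At every leaf, call the ports $t$ and $-s$ \emph{partners}, and likewise the ports $-t$ and $s$. These two pairs are equal if $t=s$ and disjoint otherwise.

Consider the graph on the ports whose edges are the partner pairs (p) and the circuits (c). Each port has at most one edge of each kind, and $(b,t)$ has no circuit. The component of $(b,t)$ is therefore a path $Q$ starting at $(b,t)$. Its labels repeat in the pattern
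\begin{equation}\label{eq:pattern}
t\pstep -s\cstep s\pstep -t\cstep t\pstep\cdots .
\end{equation}

Move both ends of every circuit on $Q$ to their partner ports. Each circuit still joins the same two leaves by opposite labels. No port is used twice, because taking partners permutes the ports of the component $Q$. So we again have a wiring, and $(b,-s)$ is now free because its partner $(b,t)$ was free.

In~\eqref{eq:pattern}, a partner step arrives only at label $-s$ or $-t$, and neither equals $s$. Thus $Q$ could have reached $(a,s)$ only through a circuit, and that port had none. Hence $(a,s)$ is not on $Q$ and remains free.
\end{IEEEproof}

\noindent\textbf{Example:} The path may visit the leaf $a$, but it misses the port $(a,s)$. This is why odd cycles do no harm. With $s=1$ and $t=2$, it might be
\begin{multline*}
(b,2)\pstep(b,-1)\cstep(u,1)\pstep(u,-2)\\
\cstep(a,2)\pstep(a,-1)\cstep(v,1)\pstep(v,-2).
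\end{multline*}
After the exchange, the three circuits join $(b,2)$ to $(u,-2)$, $(u,1)$ to $(a,-1)$, and $(a,2)$ to $(v,-2)$. A new circuit from $(a,1)$ to $(b,-1)$ now closes the triangle on $a,b,u$.

\section{From Port Exchange to Logical Topology Design}

\subsection{The Insertion Algorithm}

Start with no circuits, and perform Steps 1 and 2 for each request $\{a,b\}$, in any order.

\noindent\textbf{Step 1:} Pick any free ports $(a,s)$ and $(b,t)$.

\noindent\textbf{Step 2:} Make the exchange of Lemma~\ref{lem:exchange}, and join $(a,s)$ to $(b,-s)$.

\noindent\textbf{Step 3:} When all requests are wired, let $L_{abh}$ be the number of circuits between $a$ and $b$ with labels $\pm h$. Obtain $C$ from~\eqref{eq:topology}.

\subsection{Time Complexity Analysis}\label{sec:time}

Store at each port the other end of its circuit, if it has one. Step~1 takes $O(H)$ time. Step~2 takes $O(\eta)$ time, as $Q$ has at most four ports at each leaf. There are at most $H\eta$ requests, and reading $L$ and performing Step~3 take $O(H\eta^2)$ time. The total is $O(H\eta(\eta+H))$. Under the assumption $K_{\text{leaf}}<\eta$ made in~\cite{han}, this is $O(K_{\text{leaf}}\,\eta^2)$; the bound stated there is $O(\eta^6\log\eta)$.

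\subsection{Why Two Links per Spine Suffice}

\begin{theorem}\label{thm:main}
Let $\tau=2$. For every requirement matrix $L$, the insertion algorithm finds, in polynomial time, nonnegative integers $L_{abh}$ satisfying \eqref{eq:demand}, \eqref{eq:load} and \eqref{eq:sym}. In particular, $L$ has a logical topology without routing polarization.
\end{theorem}

\begin{IEEEproof}
When a request $\{a,b\}$ comes up, at most $d_a-1<2H$ ports of $a$ are in use, and likewise for $b$. So Step~1 is possible, and Step~2 extends the wiring by Lemma~\ref{lem:exchange}. The algorithm therefore ends with a wiring of all requests, within the time given in \S\ref{sec:time}.

\textbf{Constraint \eqref{eq:demand}} holds because each request has exactly one circuit.

\textbf{Constraint \eqref{eq:load}} holds because a leaf has only two ports labeled $\pm h$.

\textbf{Constraint \eqref{eq:sym}} holds because $L_{abh}=L_{bah}$.
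\end{IEEEproof}

\noindent\textbf{Remark: Other values of $\tau$}

The same proof covers every even $\tau$, with $K_{\text{leaf}}=\tau H$ and $d_a\le K_{\text{leaf}}$. Use the labels $\pm1,\dots,\pm K_{\text{leaf}}/2$, and give each spine $\tau/2$ opposite pairs. For $\tau=1$, both ends of a circuit would need the same label, and the last paragraph of the proof of Lemma~\ref{lem:exchange}, which uses $-s\ne s$, breaks down. The conclusion itself then fails for a triangle of requests on three Pods with $K_{\text{leaf}}=2$ \cite[Fig.~3]{han}.

\subsection{Recovering the Heuristic-Decomposition Algorithm}

Han et al.\ word their theorem both as an existence statement, proved above, and as a guarantee for their Heuristic-Decomposition algorithm. For completeness we derive the second wording too, without assuming their decomposition theorems. Call $\lfloor x\rfloor$ and $\lceil x\rceil$ the \emph{roundings} of $x$. Their algorithm works with nonnegative integer matrices as follows.

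\begin{itemize}
\item[D1.] Write $L=A+A^T$, where the sums of row $a$ and of column $a$ of $A$ are roundings of $d_a/2$.
\item[D2.] Write $A=A^{(1)}+\dots+A^{(H)}$, where each entry, row sum and column sum of $A^{(h)}$ is a rounding of the same quantity for $A/H$.
\item[D3.] Output $L_{abh}=A^{(h)}_{ab}+A^{(h)}_{ba}$.
\end{itemize}

\begin{corollary}\label{cor:hd}
Let $\tau=2$ and let $L$ be a requirement matrix. Step D1 can be performed in polynomial time, and so can D2 after any outcome of D1. Every possible output satisfies \eqref{eq:demand}, \eqref{eq:load} and \eqref{eq:sym}.
\end{corollary}

\begin{IEEEproof}
\textbf{Step D1.} Replace each leaf $a$ by $\lceil d_a/2\rceil$ copies, and hand out its requests two to a copy, the last copy getting one if $d_a$ is odd. Run the insertion algorithm on the copies with the labels $\pm1$ only. Let $A_{ab}$ count the circuits with positive end at a copy of $a$ and negative end at a copy of $b$. A copy of $a$ with two requests adds one to row $a$ and one to column $a$. A copy with one request adds one to just one of them. Both sums are thus roundings of $d_a/2$.

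\textbf{Step D2.} Any $A$ from D1 has row and column sums at most $H$. Starting with no circuits, insert $A_{ab}$ requests for each ordered pair $(a,b)$, always picking $s>0$ and $t<0$. Partners then have the same sign, so no circuit end ever changes sign, and the bound on the sums guarantees that such free ports exist. Let $A^{(h)}_{ab}$ count the circuits joining $(a,h)$ to $(b,-h)$. Each entry, row sum or column sum $x$ of $A$ is now split into $H$ terms from $\{0,1\}$, and such terms are roundings of their mean $x/H$.

\textbf{The output.} Whatever choices are made, the row and column sums of $A$ are at most $H$, so those of $A^{(h)}$ are at most $1$. Joining $(a,h)$ to $(b,-h)$ whenever $A^{(h)}_{ab}=1$ is therefore a wiring of all requests. Step D3 counts its circuits, and the constraints follow as in Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Related Work}

\subsection{Proofs of Petersen's Theorem}

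Petersen~\cite{petersen} showed that every $2H$-regular multigraph splits into $H$ spanning $2$-regular subgraphs. He treated degree four by coloring an Euler tour alternately, and higher degrees by a further edge-switching argument; see~\cite{mulder,toft} for the history. The textbook proof~\cite{diestel} orients the edges along an Euler tour, splits each vertex into an in-copy and an out-copy, and applies the theorem of Hall or K\H{o}nig. To use it on an irregular demand, one first adds dummy edges. The proof in~\cite{han} has the same shape: its Symmetric Matrix Decomposition Theorem supplies the orientation, and its Integer Matrix Decomposition Theorem supplies the bipartite decomposition.

Inserting edges one at a time and repairing along an alternating path is K\H{o}nig's method for bipartite edge coloring~\cite{konig}. In switching theory it is associated with Paull~\cite{paull}. Our induction follows that method.

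\subsection{Replacement Chains in OCS-based Clusters}

The closest earlier proof that we know is that of Zhu et al.~\cite[Theorem~1]{rechain}, who insert bidirectional connections one at a time under a more general family of even link capacities. They pair up the ports of each link and show that an auxiliary graph on the ports is bipartite. They then choose a two-coloring of it that puts free ports of the two endpoints on opposite sides, pass to a network with separate input and output switches, and find a replacement chain there. Their black and white ports play the role of our signs. Lemma~\ref{lem:exchange} accepts free ports of any signs, so it needs neither the two-coloring nor the change of model.

\subsection{Edge Coloring of Signed Graphs}

A wiring is a proper edge coloring of an all-positive signed multigraph with the colors $\pm1,\dots,\pm H$, a notion due to Behr~\cite{behr} and Zhang et al.~\cite{zhang}. The exchange in Lemma~\ref{lem:exchange} is Behr's signed Kempe swap \cite[Section~4.1]{behr}, which he introduced to prove a signed Vizing theorem. A multigraph formulation appears in~\cite{lu}.

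The existence of wirings is also known. See Steffen and Wolf \cite[Theorem~3.1]{steffen}, Janczewski et al.~\cite{janczewski} and, in the language of Schreier graphs, Gross~\cite{gross}. All three deduce it from Petersen's theorem. We argue in the opposite direction: by~\eqref{eq:pattern} the swap cannot reach the reserved port, so it proves Petersen's theorem unaided. We are not aware of an earlier proof along these lines, and this use of the swap is the only idea that we claim.

\section{Discussion}

\noindent\textbf{What has been simplified:} Written out in full, a two-stage proof contains an orientation argument, a translation to a bipartite graph, and a proof of K\H{o}nig's or Hall's theorem. Our proof has only the steps of K\H{o}nig's argument: pick two free ports, exchange along a path, and check that the path misses one port. The two classical stages turn out to be instances of this one step. For $t=s$ the exchange reverses a directed path, and for $s>0>t$ it is K\H{o}nig's exchange, yet the proof treats them alike. Some argument of this strength is unavoidable, since Petersen's theorem in turn implies K\H{o}nig's theorem on regular bipartite graphs~\cite{toft}.

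\noindent\textbf{Scope:} We do not revisit the results of~\cite{han} for $\tau=1$ or its simulations. The running time above is an upper bound for the procedure in the proof, and we do not claim that it is the fastest available.

\section{Conclusion}

With two links between each leaf and each spine of its Pod, every requirement matrix can be served without routing polarization. Giving the two links opposite signs reduces the proof of this theorem of Han et al.\ to at most one path exchange per request, and the proof is itself a polynomial-time algorithm.

\end{document}
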